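# Log-Variances Tell Cause from Effect at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Mian, Marx and Vreeken (2022) orient a pair of variables by comparing the expected logarithms of the two conditional variances. Their theorem concerns linear functions and vanishing noise, and they conjecture an extension to non-linear functions. We prove a guarantee for every measurable function and every noise level. If the noise density is log-concave in the square of its argument, and the noise scale divided by the density of the cause is log-concave, then the score gap is at least twice the entropy difference of cause and effect. The bound is attained, and for a uniform cause it shows that the rule never prefers the wrong direction. Other scales and causes incur an explicit correction. We also settle the conjecture, for all bounded noise of finite entropy: it holds for all smooth invertible functions exactly when the cause is uniform.

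## 1. Introduction

When the spread of an effect varies with its cause, it is natural to fit a mean and a variance in each direction and keep the direction with the better Gaussian likelihood. In the population, this rule infers $X\to Y$ when

$$\Delta=\mathrm E\log \mathrm{Var}(X\mid Y)-\mathrm E\log \mathrm{Var}(Y\mid X)$$

is positive. It underlies HECI (Xu et al., 2022) and the likelihood variant of LOCI (Immer et al., 2023).

Theorem 1 of Xu et al. (2022) asserts that $\Delta\ge0$ in the limit of vanishing noise, for a linear function, bounded noise, and variables normalized to $[0,1]$. The authors conjecture the same for invertible non-linear functions. They also report, without a guarantee, that the rule works under strong noise. Later work supports the rule when the noise is Gaussian (Immer et al., 2023), which excludes bounded noise. For non-Gaussian noise the findings have been negative (Schultheiss & Bühlmann, 2023; Sun & Schulte, 2023).

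Our main result, Theorem 1, removes both linearity and the limit for a large class of noise distributions. The class contains the uniform, the symmetrically truncated Gaussian, and all unimodal symmetric beta distributions. As an example, let $X$ and $N$ be uniform, with $X\in[0,1]$, and let $Y=f(X)+\alpha(1+X)N$. After normalization, the rule finds $X\to Y$ for every continuous $f$, invertible or not, and every $\alpha>0$.

Two further results describe weak noise. For linear functions the gap always tends to zero, so the limit itself cannot separate cause from effect. Theorem 2 gives a sharp bound on the first-order term, which can. It also shows that some condition on the cause is unavoidable. Theorem 3 computes the limit for non-linear functions and thereby settles the conjecture.

Sec. 2 states these results, and Sec. 3 shows what fails without their assumptions. Sec. 4 reviews related work and Sec. 5 concludes. The proofs are in Appendices A and B.

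## 2. Theory

All statements concern the joint distribution of two continuous variables without confounding or selection. We write $h$ for differential entropy.

### 2.1. Heteroscedastic Noise Models

The model is

$$Y=f(X)+\alpha\, s(X)\,N,\qquad N\perp\!\!\!\perp X,\quad \alpha>0. \tag{1}$$

Here $f$ and $s>0$ are measurable, $X$ has density $p$, and $N$ has density $\varphi$, mean zero and variance one. Thus $\mathrm{Var}(Y\mid X)=\alpha^2s(X)^2$.

Suppose the support of $X$ has minimum $0$ and maximum $1$, and $Y$ is bounded. Let $R$ be the length of the smallest interval that contains $Y$ almost surely, and let $\tilde Y$ be $Y$ normalized to $[0,1]$. The gap of the pair $(X,\tilde Y)$ is

$$\tilde\Delta=\Delta+2\log R .$$

The inequality of Xu et al. (2022) reads $\tilde\Delta\ge0$.

Following Palmer et al. (2010), we call $N$ *strongly sub-Gaussian* if $\varphi(u)=\Phi(u^2)$ for a non-increasing log-concave function $\Phi\ge 0$ on $[0,\infty)$. Examples are the densities proportional to $(a^2-u^2)^k$ on $(-a,a)$ with $k\ge0$, those proportional to $e^{-b|u|^q}$ with $q\ge2$, and their symmetric truncations.

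### 2.2. Arbitrary Noise Levels

The Gaussian maximizes entropy for a given variance. Applied to $X$ given $Y$, this classical fact yields

$$\Delta\ \ge\ 2\big(h(X)-h(Y)\big)-\big(\log 2\pi e-2h(N)\big). \tag{2}$$

The last bracket is positive for all non-Gaussian noise, and is about $0.35$ for uniform noise. It does not shrink with $\alpha$, so it overwhelms the main term when $f$ is close to linear and the noise is weak. We will remove it.

Extend $\Phi$ by $\Phi(z)=\Phi(0)$ for $z<0$, and put

$$G(z)=\frac12\int_z^\infty\Phi(t)\,dt .$$

The function $u\mapsto G(u^2)$ is the zero-bias density of $N$ (Goldstein & Reinert, 1997). It integrates to $\mathrm EN^2=1$. The following inequality takes the place of the maximum entropy principle.

**Lemma 1** *Let $N$ be strongly sub-Gaussian. For every convex function $v$ on an open interval $W$,*

$$\int_W G\big(w^2+2v(w)\big)\,e^{v(w)}\,dw\le1 .$$

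**Theorem 1** *In model (1), let $f$ be any measurable function and $\alpha$ any positive number. Assume that*

1. *$N$ is strongly sub-Gaussian;*
2. *$p$ is positive on an open interval $I$ and zero elsewhere, and $h(X)$, $h(Y)$, $\mathrm E\log s(X)$ and $\mathrm E\log^+\mathrm{Var}(X\mid Y)$ are finite;*
3. *$\log\big(s(x)/p(x)\big)-\kappa x^2/2$ is concave on $I$, for some $\kappa\ge0$.*

*Then*

$$\Delta\ \ge\ 2\big(h(X)-h(Y)\big)-\kappa\,\mathrm E\,\mathrm{Var}(X\mid Y), \tag{3}$$

*where the last term is absent if $\kappa=0$.*

*More generally, drop assumption 3 and take any function $\theta$ with $0<\theta\le s/p$ such that $\log\theta(x)-\kappa x^2/2$ is concave on $I$. Then (3) holds after subtracting $2\,\mathrm E\log\frac{s(X)}{p(X)\theta(X)}$ from its right side.*

The proofs are in Appendices A.1 and A.2. The idea is to compare $N^2$ with the squared standardized residual of the backward regression, shifted by a log-ratio of scales. A tangent line of the convex function $G$ makes this comparison pointwise. Lemma 1 then bounds the remainder separately for each value of $Y$. The function $f$ cancels from the remainder, which is why it can be arbitrary.

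Both sides of (3) change by the same amount when a variable is rescaled, so the theorem applies under any normalization. Normalizing to $[0,1]$ gives the following.

**Corollary 1** *Let $X$ be uniform on $[0,1]$, let $N$ be bounded and strongly sub-Gaussian, let $f$ be bounded and measurable, and let $s$ be log-concave with $\mathrm E\log s(X)$ finite. Then for every $\alpha>0$,*

$$\tilde\Delta\ \ge\ 2\,\mathrm{KL}\big(P_{\tilde Y}\,\|\,\mathrm{Unif}[0,1]\big)\ \ge\ 0 .$$

*If $f$ and $s>0$ are continuous on $[0,1]$ and not both constant, then $\tilde\Delta>0$.*

The admissible scales include all positive affine or concave functions, exponentials, positive powers and logistic sigmoids. If $f$ and $s$ are both constant, then $X$ and $Y$ are independent and there is no direction to find.

For other causes with $s/p$ log-concave, (3) says that the rule is correct whenever the normalized effect has lower entropy than the normalized cause.

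### 2.3. Linear Functions

We now return to the linear setting of Xu et al. (2022), with no shape constraint on $s$ or $p$. The correction in (3) is then of order $\alpha^2$, while the entropy term is of order $\alpha$.

**Theorem 2** *In model (1), assume that*

1. *$N$ is strongly sub-Gaussian with support $[-a,a]$;*
2. *$f(x)=\beta_0+\beta_1x$ with $\beta_1\neq0$;*
3. *$X\in[0,1]$, and $p$ and $s$ are positive and twice continuously differentiable on $[0,1]$.*

*Then, as $\alpha\to0$,*

$$\tilde\Delta\ \ge\ \frac{a\alpha}{|\beta_1|}\Big[s(0)\big(2-p(0)\big)+s(1)\big(2-p(1)\big)\Big]-O(\alpha^2).$$

*For uniform $N$, equality holds up to $O(\alpha^2)$.*

The proof is in Appendix A.3. If $p(0),p(1)<2$, the rule is therefore correct for all small $\alpha>0$, even for constant $s$.

The threshold $2$ is sharp. If $p(0),p(1)>2$, as for $p(x)=\frac14+9(x-\frac12)^2$, uniform noise gives $\tilde\Delta<0$ for all small $\alpha>0$, however much $s$ varies. The theorem of Xu et al. places no such condition on the cause, so it cannot be read as a statement about small positive $\alpha$.

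### 2.4. Non-Linear Functions

In the limit we need no assumption on the shape of the noise, and $s$ may have jumps.

**Theorem 3** *In model (1), assume that*

1. *the support of $X$ has minimum $0$ and maximum $1$, $N$ is bounded, and $h(X)$ and $h(N)$ are finite;*
2. *$f$ is continuously differentiable on $[0,1]$, with $f(0)=0$, $f(1)=1$ and $f'>0$ almost everywhere;*
3. *$s$ is bounded and $\mathrm E\log s(X)$ is finite.*

*Then*

$$\liminf_{\alpha\to0}\tilde\Delta\ \ge\ -2\,\mathrm E\log f'(X).$$

*If $\min f'>0$, the limit exists and equals the right side.*

Decreasing functions and other ranges reduce to this case by an affine change of $Y$. The limit does not involve $s$, and it is zero for linear $f$.

**Corollary 2** *Fix $X$, $N$ and $s$ as in Theorem 3. If $X$ is uniform, then $\liminf_{\alpha\to0}\tilde\Delta>0$ for every non-linear $f$ as in that theorem. If $X$ is not uniform, there is a polynomial $f$ with $\min f'>0$ for which $\lim_{\alpha\to0}\tilde\Delta<0$.*

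Both results are proved in Appendix A.4. The conjecture of Xu et al. is thus true for a uniform cause and false for every other cause. For a given non-linear $f$, the proof shows that the conjectured inequality does hold under the postulate $\mathrm E\log f'(X)=\int_0^1\log f'$ of information-geometric causal inference (IGCI; Janzing et al., 2012).

### 2.5. Inference

A fitted backward model with mean $\mu$ and variance $\tau$ has population score

$$\mathrm E\Big[\log\tau(Y)+\frac{(X-\mu(Y))^2}{\tau(Y)}\Big]-1\ \ge\ \mathrm E\log\mathrm{Var}(X\mid Y),$$

as one sees by minimizing for each value of $Y$. Our lower bounds therefore remain valid for any model class that contains the true forward mean and variance, whether or not it contains the backward ones.

## 3. Sharpness

The next result shows that (3) is attained, and that neither shape assumption can simply be omitted. It is proved in Appendix B.

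**Proposition 1**

*(a) Under assumption 2 of Theorem 1, let $N$ be uniform, let $s$ be proportional to $p$, and let both functions $f\pm\sqrt3\,\alpha s$ be increasing. Then (3) holds with equality for $\kappa=0$.*

*(b) For $\varphi(u)\propto e^{-b|u|^q}$ with $q>0$, inequality (3) holds for all models satisfying assumptions 2 and 3 of Theorem 1 if and only if $q\ge2$.*

*(c) There is a model with a uniform cause, constant $s$, bounded $f$, and bounded symmetric unimodal noise for which $\tilde\Delta<0$.*

*(d) There is a model with a uniform cause, uniform noise, linear $f$, and smooth positive $s$ for which $\tilde\Delta<0$.*

## 4. Related Work

One line of work asks whether a heteroscedastic model can hold in both directions (Khemakhem et al., 2021; Immer et al., 2023; Strobl & Lasko, 2023; Xia et al., 2026). For non-Gaussian noise, ruling out a backward model does not determine the sign of $\Delta$. For Gaussian noise the last bracket in (2) vanishes, so that case of Theorem 1 is not new. It corresponds to the likelihood argument of Immer et al. (2023).

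A second line studies Gaussian scores under misspecified noise. Schultheiss & Bühlmann (2023) show that in linear homoscedastic models, the nonparametric Gaussian score on standardized data never strictly prefers the true direction. Sun & Schulte (2023) document failures in heteroscedastic models. There is no conflict with Corollary 1, which normalizes by the range. In fact, Corollary 1 orients correctly the example of Schultheiss & Bühlmann with uniform cause and uniform noise.

Closest to Theorem 3 is the work of Blöbaum et al. (2019), who find the small-noise limit of the ratio of expected conditional variances. The observation that the two local variances differ by the squared slope is theirs. Related limits appear in estimation theory (Wu & Verdú, 2011; Barletta et al., 2025). The logarithm additionally requires control of very small conditional variances.

The quantities $h(X)-h(Y)$ and $\mathrm E\log f'(X)$ are the criteria of IGCI, and the Jensen step in Corollary 2 is taken from that theory (Daniušis et al., 2010; Janzing et al., 2012). Theorem 1 connects the entropy criterion to the log-variance score at positive noise.

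## 5. Conclusion

For strongly sub-Gaussian noise and log-concave $s/p$, the log-variance gap is at least twice the entropy gap, for every function and every noise level. For a uniform cause, this gives the inequality of Xu et al. (2022) without linearity, invertibility or a limit.

Some cases remain open. For a linear function with a step-shaped scale, we show that the gap tends to zero but do not determine its sign. Our bounds at a fixed noise level do not cover skewed noise, and we have not studied finite samples.

## A. Identifiability

### A.1. The Integral Inequality

We use the theorem of Prékopa (1973): if $F\ge0$ is log-concave on $\mathbb R^2$, then $r\mapsto\int F(w,r)\,dw$ is log-concave.

The extended function $\Phi$ is non-increasing and log-concave on $\mathbb R$. It tends to zero at $+\infty$, and hence does so at least exponentially. Therefore $G$ is finite, non-increasing and convex, with $-\Phi(z)/2$ as a subgradient at $z$. By Prékopa's theorem, $G(z)=\frac12\int_0^\infty\Phi(z+t)\,dt$ is also log-concave. Finally,

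$$\int G(w^2)\,dw=\int\!\!\int_{|w|}^\infty u\varphi(u)\,du\,dw=\mathrm EN^2=1 .$$

**Proof of Lemma 1:** We treat constant, affine and convex $v$ in turn. For integers $n\ge0$, let

$$J_n(r)=\int_{\mathbb R} w^{2n}G(w^2+r)\,dw .$$

*Step 1: constant $v$.* Since $G$ is log-concave and non-increasing, $G(w^2+r)$ is log-concave in $(w,r)$. Hence $J_0$ is log-concave.

For $0<|r|\le1$, the quotient $|G(w^2+r)-G(w^2)|/|r|$ is bounded by the integrable function $\Phi(w^2-1)/2$. Dominated convergence gives $J_0'(0)=-\frac12\int\varphi=-\frac12$. As $J_0(0)=1$, the tangent to $\log J_0$ at zero yields

$$J_0(r)\le e^{-r/2}\qquad\text{for all } r\in\mathbb R .$$

*Step 2: affine $v$.* Substitution gives $\int_r^\infty G(u^2+\rho)\,d\rho=\int_{|u|}^\infty 2w\,G(w^2+r)\,dw$. Multiply by $u^{2n-2}$ and integrate over $u$. By Tonelli's theorem, for $n\ge1$,

$$J_n(r)=\frac{2n-1}{2}\int_r^\infty J_{n-1}(\rho)\,d\rho .$$

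By induction, $J_n(r)\le(2n-1)!!\,e^{-r/2}$. Hence for all real $k$,

$$\int G(u^2+r)\,e^{ku}\,du=\sum_{n\ge0}\frac{k^{2n}}{(2n)!}J_n(r)\le e^{(k^2-r)/2}.$$

For $v(w)=kw+b$, substitute $u=w+k$ and put $r=2b-k^2$. Then

$$\int_{\mathbb R} G(w^2+2v)\,e^{v}\,dw=e^{(r-k^2)/2}\int G(u^2+r)\,e^{ku}\,du\le1 .$$

*Step 3: convex $v$.* The restriction of $v$ to a compact subinterval of $W$ extends to a finite convex function on $\mathbb R$. By monotone convergence we may therefore assume $W=\mathbb R$.

Put $H(z)=G(z)e^{z/2}$ and $z(w)=w^2+2v(w)$. The integral to be bounded is

$$\int e^{-w^2/2}H(z(w))\,dw .$$

The function $H$ is continuous and log-concave, and it tends to zero at $-\infty$. If $H$ is non-decreasing, Step 2 with $v\equiv b$ gives $\sqrt{2\pi}\,H(2b)\le1$ for every $b$, and the lemma follows.

Otherwise there is a point $z^*$ such that $H$ is non-decreasing to its left and non-increasing to its right. We construct an affine function $\lambda$ such that $\bar z(w)=w^2+2\lambda(w)$ lies between $z(w)$ and $z^*$ for every $w$. Note that $z$ is strictly convex and tends to infinity in both directions.

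- Suppose $\min z\ge z^*$, and let $w_0$ be the minimizer. Then $-w_0$ is a subgradient of $v$ at $w_0$. Let $\lambda$ be the corresponding supporting line. Then $\bar z(w)=z(w_0)+(w-w_0)^2$, so $z^*\le\bar z\le z$.
- Suppose $\min z<z^*$, so that $z=z^*$ at two points $w_1<w_2$. Let $\lambda$ agree with $v$ at these points. Then $\bar z(w)=z^*+(w-w_1)(w-w_2)$. By convexity of $v$, we have $z\le\bar z\le z^*$ on $[w_1,w_2]$ and $z^*\le\bar z\le z$ elsewhere.

In both cases $H(z(w))\le H(\bar z(w))$ for all $w$. Step 2, applied to $\lambda$, completes the proof. □

### A.2. Arbitrary Noise Levels

**Proof of Theorem 1:** We prove the general version, which gives (3) for $\theta=s/p$. Absorb $\alpha$ into $s$ and $\theta$. Write $c(y)=\mathrm E[X\mid Y=y]$ and $V(y)=\mathrm{Var}(X\mid Y=y)$. We may assume that $\log\theta(X)$ and $\kappa V(Y)$ are integrable, since otherwise the claimed bound is $-\infty$.

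The pair $(X,Y)$ has density

$$\frac{p(x)}{s(x)}\,\varphi\Big(\frac{y-f(x)}{s(x)}\Big). \tag{4}$$

Together with assumption 2, this shows that the set $\mathcal Y$ where $p_Y$ and $V$ are positive and finite has probability one. On $I\times\mathcal Y$ define

$$A(x,y)=\Big(\frac1{V(y)}+\kappa\Big)\big(x-c(y)\big)^2+\log\frac{V(y)}{\theta(x)^2\,p_Y(y)^2}.$$

Fix $y\in\mathcal Y$, put $t=\sqrt{V(y)}$, and substitute $x=c(y)+tw$. The function

$$v(w)=\log\frac{t}{p_Y(y)\,\theta(c(y)+tw)}+\frac{\kappa t^2w^2}{2}$$

is convex by the assumption on $\theta$. Moreover $A=w^2+2v(w)$ and $t/\theta(x)\le p_Y(y)e^{v(w)}$. Lemma 1 therefore gives

$$\int_I\frac{G(A(x,y))}{\theta(x)}\,dx\le p_Y(y). \tag{5}$$

Now write $A=A(X,Y)$. In the expectation of $G(A)/\varphi(N)$, the factor $\varphi$ of (4) cancels wherever it is positive. Using $G\ge0$, $p/s\le1/\theta$ and (5),

$$\mathrm E\,\frac{G(A)}{\varphi(N)}\le\int_{\mathcal Y}\int_I G(A(x,y))\,\frac{p(x)}{s(x)}\,dx\,dy\le1 .$$

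Since $G(u^2)=0$ wherever $\varphi(u)=0$, we also have

$$\mathrm E\,\frac{G(N^2)}{\varphi(N)}=\int G(u^2)\,du=1 .$$

Convexity gives $G(A)\ge G(N^2)-\frac12\varphi(N)(A-N^2)$. As $\varphi(N)>0$ almost surely,

$$A\ \ge\ N^2+2\,\frac{G(N^2)}{\varphi(N)}-2\,\frac{G(A)}{\varphi(N)} .$$

The right side is integrable with mean at least one. All terms of $A$ other than $\log V(Y)$ are integrable, and so is $\log^+V(Y)$. Hence $\log V(Y)$ is integrable, and

$$1\le\mathrm EA=1+\kappa\,\mathrm EV(Y)+\mathrm E\log V(Y)-2\,\mathrm E\log\theta(X)+2h(Y).$$

The theorem follows on inserting

$$2\,\mathrm E\log\theta(X)=\mathrm E\log\mathrm{Var}(Y\mid X)+2h(X)-2\,\mathrm E\log\frac{s(X)}{p(X)\theta(X)} .\qquad\square$$

**Proof of Corollary 1:** A log-concave function on a bounded interval is bounded, so $Y$ is bounded. Also $-\infty<h(Y\mid X)\le h(Y)\le\log R$. Apply Theorem 1 to $(X,\tilde Y)$ with $\kappa=0$. Since $h(X)=0$, we get $\tilde\Delta\ge-2h(\tilde Y)$, which is the stated divergence.

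For strictness we show that $\tilde Y$ is not uniform. Assume that $Y$ is already normalized, and let $[-a,a]$ be the support of $N$. One of the functions $f\pm a\alpha s$ is non-constant. After reflecting $Y$ if necessary, it is the lower edge $f_-=f-a\alpha s$, whose minimum is $0$.

Let $\ell=a\alpha\min s>0$. Then $f\ge\ell$, so every conditional density $p_{Y\mid X=x}$ is non-decreasing on $(0,\ell)$. By continuity there are $0<y_1<y_2<\ell$ such that $f_-(x)\in(y_1,y_2)$ on a non-empty open set of $x$. For these $x$, the conditional density vanishes on $(0,y_1)$ and is positive on $(y_2,\ell)$. Hence $p_Y$ is strictly larger on $(y_2,\ell)$ than on $(0,y_1)$. □

### A.3. Linear Functions

**Proof of Theorem 2:** Replace $Y$ by $(Y-\beta_0)/\beta_1$ and $\alpha$ by $\alpha/|\beta_1|$. As $N$ is symmetric, this reduces the claim to $f(x)=x$.

Put $\ell_j=a\alpha s(j)$ for $j=0,1$ and $\eta=a\alpha\max|s'|$. Take $\alpha$ so small that $\eta\le\frac12$ and $\ell_0+\ell_1<1$. The maps $x\mapsto x\pm a\alpha s(x)$ are then increasing. So $Y$ has support $S=[-\ell_0,1+\ell_1]$, and

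$$2\log R=2(\ell_0+\ell_1)+O(\alpha^2). \tag{6}$$

Extend $p$ and $s$ to positive $C^2$ functions near $[0,1]$. For any $C^2$ function $\psi$ there, Taylor's theorem and $\mathrm EN=0$ give

$$\mathrm E\psi(Y)=\mathrm E\psi(X)+O(\alpha^2). \tag{7}$$

On $S$ define

$$r_0(y)=\min\Big\{1,\frac{y+\ell_0}{2\ell_0}\Big\},\qquad r_1(y)=\min\Big\{1,\frac{1+\ell_1-y}{2\ell_1}\Big\}.$$

*Lower bound.* Theorem 1 applies with $\kappa=\max|(\log(s/p))''|$, and $\mathrm E\,\mathrm{Var}(X\mid Y)\le\mathrm E(X-Y)^2=O(\alpha^2)$. By (6), it suffices to show that

$$h(Y)\le h(X)+\tfrac12\big(p(0)\ell_0+p(1)\ell_1\big)+O(\alpha^2). \tag{8}$$

Let $m=p\,r_0r_1$ on $S$. Both $\int_{-\ell_0}^{\ell_0}m$ and $\int_0^{\ell_0}p$ equal $p(0)\ell_0+O(\alpha^2)$, and likewise at the other end. Thus $\int_S m=1+O(\alpha^2)$. Gibbs' inequality and (7) give

$$h(Y)\le-\mathrm E\log m(Y)+\log\int_Sm=h(X)-\mathrm E\log r_0(Y)-\mathrm E\log r_1(Y)+O(\alpha^2).$$

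Let $T=(N+a)/(2a)\in[0,1]$ and $K(\tau)=-\int_\tau^1\log u\,du$. We have $Y+\ell_0\ge(1-\eta)X+2\ell_0T$. In particular $r_0(Y)<1$ requires $X\le4\ell_0$. Integrating over $X$ first,

$$-\mathrm E\log r_0(Y)\le\big(p(0)+O(\alpha)\big)\frac{2\ell_0}{1-\eta}\,\mathrm EK(T).$$

The function $K$ is convex, so $K(\tau)+K(1-\tau)$ is non-decreasing in $|\tau-\frac12|$. The density of $T$ is a non-increasing function of $|\tau-\frac12|$. Chebyshev's integral inequality gives $\mathrm EK(T)\le\int_0^1K=\frac14$. The same argument applies to $r_1$, which proves (8).

*Uniform noise.* Now $a^2=3$. Given $Y=y$, the density of $X$ is proportional to $p/s$ on the interval

$$[x_-,x_+]=\{x\in[0,1]:|y-x|\le a\alpha s(x)\},$$

whose length $d$ is $O(\alpha)$. Rescaled to $[-1,1]$, this density is $\frac12(1+\gamma u+O(\alpha^2))$ with $\gamma=O(\alpha)$. Hence $V(y)=\mathrm{Var}(X\mid Y=y)=\frac{d^2}{12}(1+O(\alpha^2))$. All error terms here and below are uniform in $y$.

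For $y\in[\ell_0,1-\ell_1]$ we have $x_\pm=y\pm a\alpha s(x_\pm)$. Then $x_++x_--2y=O(\alpha^2)$, and so

$$d=a\alpha\big(s(x_+)+s(x_-)\big)=2a\alpha s(y)\big(1+O(\alpha^2)\big).$$

For $|y|<\ell_0$ we have $x_-=0$ and $y+\ell_0=x_+-a\alpha(s(x_+)-s(0))=x_+(1+O(\alpha))$. Therefore

$$d=2a\alpha s(y)\,r_0(y)\big(1+O(\alpha)\big),\qquad p_Y(y)=p(0)\,r_0(y)\big(1+O(\alpha)\big).$$

The other end is symmetric. The two end strips have probability $O(\alpha)$, so

$$\mathrm E\log V(Y)=\mathrm E\log\big(\alpha^2s(Y)^2\big)+\sum_{j=0,1}4p(j)\ell_j\int_0^1u\log u\,du+O(\alpha^2).$$

By (7), $\Delta=-p(0)\ell_0-p(1)\ell_1+O(\alpha^2)$. Adding (6) finishes the proof. □

### A.4. Non-Linear Functions

**Proof of Theorem 3:** Put $Q_\alpha=\mathrm{Var}(X\mid Y)/\alpha^2$ and $Q_0=s(X)^2/f'(X)^2$. Since $s(X)N$ is bounded, $R\to1$. Also $\Delta=\mathrm E\log Q_\alpha-\mathrm E\log s(X)^2$. It therefore suffices to compare $\mathrm E\log Q_\alpha$ with $\mathrm E\log Q_0\in(-\infty,\infty]$.

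*Step 1: small variances.* Apply the Gaussian maximum entropy bound to the conditional density of $X$ given $Y$. This gives

$$\tfrac12\log Q_\alpha\ge\mathrm E[B\mid Y]+\log p_Y(Y),\qquad B=\log\frac{s(X)}{\sqrt{2\pi e}\;p(X)\,\varphi(N)} .$$

The variable $B$ is integrable and does not depend on $\alpha$, so its conditional expectations are uniformly integrable. Further, $P(\log p_Y(Y)<-u)\le Re^{-u}$. Hence the negative parts of $\log Q_\alpha$, for $0<\alpha\le1$, are uniformly integrable.

*Step 2: convergence in law.* Let $U=f(X)$ and $Z=s(X)N$. Since $f'>0$ almost everywhere, $(U,Z)$ has a density $\rho$. The pair $(Y,Z)$ has density $\rho(y-\alpha z,z)$, which converges to $\rho$ in $L^1(\mathbb R^2)$. Indeed, this holds for continuous functions of compact support, and it extends by approximation because shears preserve the $L^1$ norm.

Let $g=f^{-1}$, extended by constants outside $[0,1]$, and put

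$$D_\alpha(y,z)=\frac{g(y-\alpha z)-g(y)}{\alpha}.$$

Then $Q_\alpha=\mathrm{Var}(D_\alpha(Y,Z)\mid Y)$. Moreover $D_\alpha(y,z)\to D_0(y,z)=-g'(y)z$ almost everywhere, and $Q_0=\mathrm{Var}(D_0(U,Z)\mid U)$.

Let $\chi_M$ clip its argument to $[-M,M]$. For $\alpha\ge0$, let $Q_{\alpha,M}$ be the conditional variance obtained by replacing $D_\alpha$ with $\chi_M(D_\alpha)$. Clipping is $1$-Lipschitz, so $Q_{\alpha,M}\le Q_\alpha$, and $Q_{0,M}\uparrow Q_0$ as $M\to\infty$. For $k=0,1,2$, the functions

$$m_{k,\alpha}(y)=\int\chi_M\big(D_\alpha(y,z)\big)^k\rho(y-\alpha z,z)\,dz$$

converge to $m_{k,0}$ in $L^1(\mathbb R)$, by the convergence of the densities and dominated convergence. For continuous $\psi$ on $[0,M^2]$,

$$\mathrm E\psi(Q_{\alpha,M})=\int\psi\Big(\frac{m_{2,\alpha}}{m_{0,\alpha}}-\frac{m_{1,\alpha}^2}{m_{0,\alpha}^2}\Big)\,m_{0,\alpha}\,dy .$$

Every sequence $\alpha\to0$ has a subsequence along which the three functions converge almost everywhere. Together with the $L^1$ convergence of $m_{0,\alpha}$, this shows that $\mathrm E\psi(Q_{\alpha,M})\to\mathrm E\psi(Q_{0,M})$.

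*Step 3: conclusion.* Take $\psi_K(q)=\max\{\log q,-K\}$. Step 2, followed by $M\to\infty$, gives

$$\liminf_{\alpha\to0}\mathrm E\psi_K(Q_\alpha)\ge\mathrm E\psi_K(Q_0)\ge\mathrm E\log Q_0 .$$

By Step 1, $\mathrm E\psi_K(Q_\alpha)-\mathrm E\log Q_\alpha\to0$ as $K\to\infty$, uniformly in $0<\alpha\le1$. This proves the lower bound.

If $\min f'>0$, then $g$ is Lipschitz. As $Z$ is bounded, $Q_{\alpha,M}=Q_\alpha$ for one large $M$ and all $\alpha\ge0$. Hence $\limsup_{\alpha\to0}\mathrm E\log Q_\alpha\le\mathrm E\psi_K(Q_0)$, which decreases to $\mathrm E\log Q_0$ as $K\to\infty$. □

**Proof of Corollary 2:** For non-linear $f$, Jensen's inequality gives $\int_0^1\log f'<\log\int_0^1f'=0$. The first claim follows from Theorem 3.

If $X$ is not uniform, one of its moments differs from that of the uniform distribution. So there is a polynomial $\psi$ with $\int_0^1\psi=0$ and $\mathrm E\psi(X)>0$. Let $f(x)=x+\varepsilon\int_0^x\psi$. For small $\varepsilon>0$ we have $\min f'>0$ and $\mathrm E\log f'(X)=\varepsilon\,\mathrm E\psi(X)+O(\varepsilon^2)>0$. By Theorem 3 the limit is negative. □

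## B. Sharpness

**Proof of Proposition 1:** We write $V=\mathrm{Var}(X\mid Y)$ and use the identity $h(X\mid Y)-h(Y\mid X)=h(X)-h(Y)$.

*(a)* The joint density is constant on a set whose horizontal and vertical sections are intervals. So all conditional distributions are uniform on intervals. Each has log-variance equal to twice its entropy minus $\log12$, and hence $\Delta=2(h(X)-h(Y))$.

*(b)* For $q\ge2$ the noise is strongly sub-Gaussian. For $q<2$ take $f=0$, $\alpha=1$, $s(x)=(1+x^2)^{-1/q}$, and $p\propto s$ on $\mathbb R$. This is possible because $2/q>1$, and assumption 3 holds with $\kappa=0$.

The joint density is proportional to $\exp(-b|y|^q(1+x^2))$. Thus $X$ given $Y=y$ is Gaussian with variance $1/(2b|y|^q)$, and $p_Y(y)\propto|y|^{-q/2}e^{-b|y|^q}$. These formulas show that assumption 2 holds. Since the conditional distributions of $X$ are Gaussian, (2) is an equality. Its last bracket is positive, so (3) fails.

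*(c)* Let $f(x)=\lfloor nx\rfloor/n$ with $n\ge77$, and let $s=1$. Let $\alpha N$ be the equal mixture of the uniform distributions on $[-1,1]$ and $[-n^{-3},n^{-3}]$. Then $\mathrm{Var}(Y\mid X)\ge\frac16$ and $R\le3$.

Let $\pi(Y)$ be the point of $\{0,\frac1n,\dots,\frac{n-1}n\}$ nearest to $Y$, and let $C$ be the event $|Y-\pi(Y)|\le n^{-3}$. Under the narrow component, $C$ occurs and $|X-\pi(Y)|\le1/n$. Under the wide component, $C$ has probability at most $n^{-2}$. Therefore $P(C)\ge\frac12$ and

$$\mathrm E[V1_C]\le\mathrm E\big[(X-\pi(Y))^21_C\big]\le n^{-2}.$$

Jensen's inequality on $C$, and $V\le1$ off $C$, give $\mathrm E\log V\le\frac12\log(2/n^2)$. Hence $\tilde\Delta\le\log(54\sqrt2/n)<0$.

*(d)* It is convenient to normalize at the end. Let $X$ be uniform on $[0,L]$, let $Z$ be uniform on $[-1,1]$, and put

$$Y=X+s(X)Z,\qquad s(x)=1+\varepsilon\cos\omega x,\qquad\omega=\tfrac{3\pi}2,\quad 0<\varepsilon<1/\omega .$$

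Normalizing both variables changes $\Delta$ by $O(1/L)$. From $\log u\le u-1$ and $\mathrm E(X-Y)^2=\mathrm Es(X)^2/3$,

$$\Delta=\mathrm E\log(3V)-\mathrm E\log s(X)^2\le\mathrm E\big[s(X)^2-1-\log s(X)^2\big]-3\,\mathrm E\big[\mathrm E[X-Y\mid Y]^2\big].$$

As $L\to\infty$, the first expectation on the right tends to its average over one period, which is $\varepsilon^2+O(\varepsilon^3)$. The second is at least $L^{-1}\int_2^{L-2}m_1^2/m_0\,dy$, where

$$m_k(y)=\int_{-u_-}^{u_+}\frac{u^k}{2s(y+u)}\,du$$

and $u_\pm$ is the unique solution of $u_\pm=s(y\pm u_\pm)$. Uniformly in $y$, we have $u_\pm=1+\varepsilon\cos\omega(y\pm1)+O(\varepsilon^2)$. Hence $m_0=1+O(\varepsilon)$ and

$$m_1(y)=\frac\varepsilon2\Big[\cos\omega(y+1)-\cos\omega(y-1)-\int_{-1}^1u\cos\omega(y+u)\,du\Big]+O(\varepsilon^2)=\varepsilon\,(1-\omega^{-2})\sin\omega y+O(\varepsilon^2).$$

It follows that

$$\limsup_{L\to\infty}\tilde\Delta\le\Big(1-\tfrac32(1-\omega^{-2})^2\Big)\varepsilon^2+O(\varepsilon^3).$$

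The coefficient of $\varepsilon^2$ is less than $-0.36$. Choosing $\varepsilon$ small and then $L$ large gives $\tilde\Delta<0$. □
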